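\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\full}{\mathrm{full}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Sharp Guarantees for Greedy Signed Sampling of Bandlimited Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direction of a bandlimited graph signal can be estimated from signs observed one at a time on vertices and edges. Liu, Feng, Ji and Hu showed that greedily halving the feasible region achieves a fraction $1-1/e$ of the optimal expected volume reduction. In this paper, we prove that the exact worst-case fraction for the same policy is $11/12$. We also prove that the fraction tends to one as the budget $T$ grows, uniformly over all graphs and bandwidths, even when the benchmark observes every vertex and edge. The relative loss is $O(\sqrt{\log T}\,2^{-\sqrt{8\log_2T}})$. Finally, we show that this rate is optimal up to a power of $\log T$, for the greedy policy and for every other policy that is not told its budget in advance.
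\end{abstract}

\begin{IEEEkeywords}
Graph signal processing, sign information, online sampling, approximation ratio, Parseval frame.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} measurements on networks carry a single bit. A customer approves or rejects an item, or prefers one of two related items. If the underlying scores form a graph signal, these answers are the sign of the signal at a vertex and the sign of its difference along an edge. Each answer confines the signal to a half-space, and a good sampling policy makes the intersection of these half-spaces small.

Liu \textit{et al.}~\cite{liu24} posed this as an online decision problem for bandlimited signals, with the expected volume reduction as the reward. Their greedy policy takes the sample that splits the feasible region most evenly. Their main result \cite[Theorem 1]{liu24} is that this policy earns at least $1-1/e\approx0.632$ of the optimal reward. The proof uses adaptive submodularity, which by itself cannot give a better constant, however large the budget is.

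The sampling problem has two further properties: the vertex measurements form a Parseval frame, and feasible regions are convex. We use them to obtain three results, with no added assumption and no change to the policy.
\begin{enumerate}
\item The greedy policy earns at least $11/12\approx0.917$ of the optimal reward, and this constant is attained (Theorem~\ref{th:const}).
\item With $T$ samples, it earns all but an $O(\sqrt{\log T}\,2^{-\sqrt{8\log T}})$ fraction of the reward of \emph{full sampling}. The bound depends on neither the graph nor the bandwidth (Theorem~\ref{th:rate}).
\item No policy that is not told its budget has a better rate against the optimal policy, apart from a power of $\log T$ (Theorem~\ref{th:lower}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the problem. Section~\ref{sec:analysis} states the results and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices. Table~\ref{tab:notation} lists the main symbols. Throughout, $\log$ has base $2$ and $|\cdot|$ is the Euclidean norm.

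\begin{table}[htbp]
\centering
\caption{Notations}\label{tab:notation}
\begin{tabular}{ll}
\hline
Notation & Description\\ \hline
$B$, $T$ & bandwidth and sampling budget\\
$u_a$ & measurement vector of a vertex or edge $a$\\
$\mu(C)$ & normalized volume (mass) of a cone $C$\\
$V_t$ & expected mass of the feasible region after $t$ greedy samples\\
$V_T^{\opt}$, $V^{\full}$ & the same for the optimal policy and for full sampling\\
$\Phi_T^*$, $\Phi_T^{\opt}$, $\Phi^{\full}$ & expected rewards of greedy, optimal and full sampling\\ \hline
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}
\subsection{Greedy Sampling with Binary Observations}
Signed sampling of graph signals was explored in \cite{liu22} and analyzed in \cite{liu24}. In active learning, the even-split policy is called generalized binary search. Dasgupta \cite{dasgupta} bounded the number of queries it needs to identify a hypothesis, and Gonen \textit{et al.}~\cite{gonen} studied its volumetric form for half-spaces. Hopkins \textit{et al.}~\cite{hopkins} used isotropic position, a form of the Parseval property, in a different algorithm for learning half-spaces.

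For a fixed budget, the factor $1-1/e$ is due to Golovin and Krause \cite{golovin}; see also Cuong \textit{et al.}~\cite{cuong}. It is tight for greedy maximization of general monotone submodular functions \cite{nwf}. Later extensions involve parameters of the objective or of the policy \cite{fujii,weitzman}. We know of no earlier uniform guarantee above $1-1/e$ for the problem of \cite{liu24}.

\subsection{Convex Geometry and Quantization}
B\'ar\'any and Larman \cite{barany} used the regions of Macbeath \cite{macbeath} to study the part of a convex body in $\R^B$ covered by caps of relative volume $\xi$. Its relative volume is $O_B(\xi^{2/(B+1)})$; see \cite{giannopoulos} for a recent account and \cite{schmuck} for the connection with self-convolutions. We need a constant polynomial in $B$, so we include a proof of this classical estimate. We also use Ball's form of the Brascamp--Lieb inequality \cite{ball}, and an averaging argument in the style of Dvoretzky and Rogers \cite{dvoretzky}.

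Our lower bound rests on the fact that the best descriptions of two different sizes need not be nested. This is familiar from successive refinement \cite{equitz} and greedy quantization \cite{elnmeir}.

\section{Graph Signals and Sign Information}\label{sec:model}
\subsection{System Model}
We use the model of \cite{liu24}. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N$ vertices. The signal is $\boldsymbol x=\boldsymbol U_B\boldsymbol h$, where $\boldsymbol U_B\in\R^{N\times B}$ consists of the orthonormal Fourier vectors in the passband and $\boldsymbol h$ is a unit vector.

For a vertex $v$, let $u_v\in\R^B$ be the corresponding row of $\boldsymbol U_B$. For an edge $e=(v,v')$, let $u_e=u_v-u_{v'}$. Sampling $a\in\mathcal V\cup\mathcal E$ reveals $\sgn\langle u_a,\boldsymbol h\rangle$. Candidates with $u_a=0$ reveal nothing and are discarded. Orthonormality gives the Parseval identity
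\begin{equation}\label{eq:parseval}
\sum_{v\in\mathcal V}u_vu_v^\top=I_B.
\end{equation}

\subsection{Feasible Region}
The coefficient vectors consistent with the observed signs form a convex cone $C$, which we call a \emph{cell}. Its size is $\Vol(C\cap\mathcal B)$, where $\mathcal B$ is the unit ball of $\R^B$. We define its \emph{mass} as
\[
\mu(C)=\Vol(C\cap\mathcal B)/\Vol(\mathcal B)=\mathbb P(Z\in C),\qquad Z\sim\mathcal N(0,I_B).
\]
In \cite{liu24}, transition probabilities are proportional to volume. Equivalently, $\boldsymbol h$ is distributed as $Z/|Z|$. Zero signs have probability zero, and we ignore null sets. A cell obtained by observing all vertices and edges is called a \emph{chamber}.

\section{The Problem of Online Sampling}\label{sec:problem}
A policy $\pi$ starts with no observations and chooses each sample from the signs seen so far. We allow it to repeat a sample, which has no effect. Its first $t$ samples partition $\R^B$ into at most $2^t$ cells, and a cell $C$ occurs with probability $\mu(C)$. The expected remaining mass and the expected reward are therefore
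\[
V_t(\pi)=\sum_C\mu(C)^2,\qquad \Phi_t(\pi)=\Vol(\mathcal B)\,(1-V_t(\pi)).
\]
Let $V_T^{\opt}$ and $\Phi_T^{\opt}$ be the best values over all adaptive policies with budget $T$. These include all fixed sampling sets. Let $V^{\full}$ and $\Phi^{\full}$ be the values for the partition into chambers. Refining a partition can only decrease the sum of squared masses, so
\[
V_T^{\opt}\ge\max\{2^{-T},V^{\full}\}.
\]

A candidate splits the current cell into a \emph{minority side} and a \emph{majority side}, according to mass. The \emph{greedy policy} of \cite[Theorem 1]{liu24} minimizes the difference between the two masses, with ties broken arbitrarily. Equivalently, it maximizes the minority mass, or minimizes the sum of the two squared masses. We write $V_t$ and $\Phi_t^*$ for its values. As in that theorem, we consider exact volumes, not the extreme-vector approximation used in the experiments of \cite{liu24}. Rewards are counted from the empty observation sequence.

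\section{Analysis}\label{sec:analysis}
\subsection{The Exact Worst-Case Ratio}
The Parseval identity forces the first few greedy splits to be fairly even.

\begin{lemma}\label{lem:start}
If $B\ge2$, then $V_2\le5/16$. If $B\ge3$, then $V_3\le1.465/8$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:start}. \end{proof}

For later steps, we sharpen the usual submodular recursion by using the fact that the optimal policy has at most $2^T$ cells.

\begin{lemma}\label{lem:rec}
Let $T\ge2$, $\tau=2^{-T}$, $E_t=V_t-\tau$ and $D=V_T^{\opt}-\tau$. For $1\le t<T$,
\begin{equation}\label{eq:rec}
E_{t+1}\le\Big(1-\frac2K+\frac2{K^2}\Big)E_t+\Big(\frac2K-\frac4{K^2}\Big)\sqrt{E_tD}+\frac2{K^2}D
\end{equation}
holds with $K=T$. If $B=2$, it also holds with $K=2$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:rec}. \end{proof}

\begin{theorem}\label{th:const}
For every graph, passband and budget $T\ge1$,
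\[
\Phi_T^*\ge\frac{11}{12}\,\Phi_T^{\opt}.
\]
The constant $11/12$ cannot be increased.
\end{theorem}
\begin{proof}
The inequality is proved in Appendix~\ref{app:const}. For equality, take two vertices joined by an edge, with $B=T=2$. The two vertex vectors are orthonormal, so sampling both gives $V_2^{\opt}=1/4$. Every first sample halves the ball, so the greedy policy may begin with the edge. Both vertex hyperplanes meet the edge hyperplane at angle $\pi/4$. The resulting masses are $3/8,3/8,1/8,1/8$. Hence $V_2=5/16$, and the ratio is $(11/16)/(3/4)=11/12$.
\end{proof}

The example extends to arbitrarily large graphs. Join corresponding vertices in two copies of a connected graph, and take the signals that are constant on each copy. The first choice in the example is also the one made by the initialization in \cite{liu24}, which begins with the longest measurement vector.

\subsection{Convergence to Full Sampling}
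When the bandwidth is large, the Parseval identity provides good splits for many steps.

\begin{lemma}\label{lem:frame}
For all $T$ and $B$, we have $V_T\le(3/4)^{\min\{T,B\}}$ and $V^{\full}\le2^{-B}$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:frame}. \end{proof}

When the bandwidth is small, we use convexity instead. A convex cell with no good split consists mostly of one chamber.

\begin{lemma}\label{lem:convex}
Let $B\ge2$, and run the greedy policy inside each member of a family of disjoint cells. Let $W_t$ be the sum of the squared masses after $t$ steps, and let $W^{\full}$ be the sum of the squared masses of the chambers inside these cells. For every integer $L\ge1$,
\[
W_L-W^{\full}\le16B\,L^{-2/(B+1)}\,W_0.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:convex}. \end{proof}

Together, the two lemmas remove the dependence on the bandwidth.

\begin{theorem}\label{th:rate}
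There is an absolute constant $c_1$ such that, for every graph, passband and budget $T\ge2$,
\[
1-\frac{\Phi_T^*}{\Phi_T^{\opt}}\;\le\;1-\frac{\Phi_T^*}{\Phi^{\full}}\;\le\;c_1\sqrt{\log T}\;2^{-\sqrt{8\log T}}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:rate}. \end{proof}

Thus a number of samples that depends only on $\varepsilon$ secures a fraction $1-\varepsilon$ of the reward of full sampling, on any graph.

\subsection{Optimality of the Rate}
The optimal policy may be redesigned for each budget, whereas the greedy policy is one rule for all budgets. The next result shows that, in the worst case, every such rule suffers essentially the loss in Theorem~\ref{th:rate}.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_2>0$ with the following property. For every sufficiently large $T$, there are a star graph, a matrix $\boldsymbol U_B$ of orthonormal Laplacian eigenvectors, and budgets $T_2>T_1\ge T$ such that every policy $\pi$ satisfies
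\[
\max_{j=1,2}\Big(1-\frac{\Phi_{T_j}(\pi)}{\Phi_{T_j}^{\opt}}\Big)\ge c_2(\log T)^{-7}\,2^{-\sqrt{8\log T}}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

In particular, the worst relative loss of the greedy policy, over all instances and all budgets at least $T$, is $2^{-\sqrt{8\log T}+O(\log\log T)}$.

\section{Conclusion}\label{sec:conclusion}
We have shown that the worst-case ratio of greedy signed sampling is exactly $11/12$. The ratio tends to one uniformly as the budget grows, and we have determined the rate up to logarithmic factors. It remains open whether similar guarantees hold for the extreme-vector approximation of \cite{liu24}, or for noisy signs.

\appendices

\section{Proof of Lemma~\ref{lem:start}}\label{app:start}
For nonzero $u,v$, let $z_{uv}=\langle u,v\rangle^2/(|u|^2|v|^2)$, and define
\[
f(z)=\Big(\frac2\pi\arcsin\sqrt z\Big)^2=\Big(\frac12+\frac{\arcsin(2z-1)}\pi\Big)^2.
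\]
The power series of $f$ at $0$ has nonnegative coefficients, so $f$ is increasing and convex on $[0,1]$.

By Sheppard's formula, the correlation $s_{uv}$ of $\sgn\langle u,Z\rangle$ and $\sgn\langle v,Z\rangle$ satisfies $s_{uv}^2=f(z_{uv})$. Odd moments of the signs vanish by symmetry. Hence, for $k\in\{2,3\}$ fixed vectors, the sign pattern $(\epsilon_i)$ has probability $2^{-k}(1+\sum_{i<j}\epsilon_i\epsilon_js_{ij})$. The squares of these probabilities sum to
\begin{equation}\label{eq:sheppard}
2^{-k}\Big(1+\sum_{i<j}f(z_{ij})\Big),
\end{equation}
and each value of the first sign contributes half of this sum.

Draw a vertex vector $w$ with probability $|w|^2/B$. By \eqref{eq:parseval}, $\E z_{uw}=1/B$ for every $u\ne0$. Let $u$ be the first greedy vector, and fix its observed sign. By \eqref{eq:sheppard}, the second greedy vector $v$ minimizes $z_{uv}$, so $z_{uv}\le1/B$. For $B\ge2$, this gives $V_2\le(1+f(1/2))/4=5/16$.

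Now let $B\ge3$. By averaging, some vertex vector $w$ satisfies $1.3z_{uw}+z_{vw}\le23/30$. Thus $(z_{uv},z_{uw},z_{vw})$ lies in the polytope
\[
0\le z_1\le\tfrac13,\qquad z_2\ge z_1,\qquad z_3\ge0,\qquad 1.3z_2+z_3\le\tfrac{23}{30}.
\]
Its vertices are
\[
(0,0,0),\quad(0,\tfrac{23}{39},0),\quad(0,0,\tfrac{23}{30}),\quad(\tfrac13,\tfrac13,0),\quad(\tfrac13,\tfrac{23}{39},0),\quad(\tfrac13,\tfrac13,\tfrac13).
\]
We have $f(1/3)<0.1536$, $f(23/39)<0.3108$ and $f(23/30)<0.4612$. By convexity, $f(z_{uv})+f(z_{uw})+f(z_{vw})<0.465$. In each cell, the third greedy sample does at least as well as $w$. By \eqref{eq:sheppard}, each value of the first sign contributes at most $1.465/16$ to $V_3$. \qed

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}
Let $C_1,C_2,\dots$ be the greedy cells at time $t$, with masses $m_1\ge m_2\ge\cdots$. Let $q_1\ge q_2\ge\cdots$ be the masses of the optimal cells at time $T$. Let $a_i$ be the largest minority mass in $C_i$, and let $h_i$ be the largest mass of the intersection of $C_i$ with an optimal cell. Pad these sequences with zeros to length $2^T$.

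We first show that
\begin{equation}\label{eq:heavy}
h_i\ge m_i-Ka_i.
\end{equation}
For $K=T$, we use the standard majority-path argument. Follow the optimal policy, answering each sample with its majority sign in $C_i$. Each answer removes mass at most $a_i$ from $C_i$, which gives \eqref{eq:heavy}.

If $B=2$, then $C_i$ is a sector of angle at most $\pi$, and each minority side is a subsector adjoining one of its two boundary rays. The union of all minority sides has mass at most $2a_i$, and the remainder lies in one chamber. So \eqref{eq:heavy} holds with $K=2$.

The function $a\mapsto a^2+(m_i-a)^2$ decreases on $[0,m_i/2]$. Replacing $a_i$ by $(m_i-h_i)/K$ therefore gives
\begin{equation}\label{eq:raw}
V_{t+1}\le\Big(1-\frac2K+\frac2{K^2}\Big)V_t+\Big(\frac2K-\frac4{K^2}\Big)\sum_im_ih_i+\frac2{K^2}\sum_ih_i^2.
\end{equation}
The $h_i$ are masses of disjoint sets, each contained in an optimal cell. Hence $\sum h_i^2\le V_T^{\opt}$, and $\sum_{i\le k}h_i\le\sum_{i\le k}q_i$ for every $k$. Summation by parts and the Cauchy--Schwarz inequality give
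\[
\sum_im_ih_i\le\sum_im_iq_i=\tau+\sum_i(m_i-\tau)(q_i-\tau)\le\tau+\sqrt{E_tD}.
\]
The three coefficients in \eqref{eq:raw} are nonnegative and sum to one. Subtracting $\tau$ proves \eqref{eq:rec}. \qed

\section{Proof of Theorem~\ref{th:const}}\label{app:const}
If $B=1$ or $T=1$, the greedy policy is optimal. If $T=2$, the claim follows from Lemma~\ref{lem:start} and $V_2^{\opt}\ge1/4$. Let $T\ge3$. The claim is $V_T-\frac{11}{12}V_T^{\opt}\le\frac1{12}$, or equivalently
\begin{equation}\label{eq:goal}
E_T\le\frac{1-\tau}{12}+\frac{11}{12}D.
\end{equation}
Since $E_T\le E_k$ for $k\le T$, a bound of the form $E_T\le\lambda E_k+(1-\lambda)X$ stays valid when $\lambda$ is increased within $[0,1]$. We use this below without further comment.

\emph{Case 1: $B\ge3$.} Insert $2\sqrt{E_tD}\le\gamma E_t+D/\gamma$ into \eqref{eq:rec} with $K=T$. This gives
\begin{align*}
T=4,\ \gamma=\tfrac16:&\quad E_{t+1}\le\tfrac{31}{48}E_t+\tfrac78D,\\
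T=5,\ \gamma=\tfrac13:&\quad E_{t+1}\le\tfrac{18}{25}E_t+\tfrac{11}{25}D,\\
T\ge6,\ \gamma=\tfrac12:&\quad E_{t+1}\le A_TE_t+\tfrac43(1-A_T)D,\qquad A_T=1-\tfrac3{2T}+\tfrac1{T^2}.
\end{align*}
Here $A_6^3=(7/9)^3<0.471$ and $A_7^4=(79/98)^4<0.43$. For $T\ge8$,
\[
A_T^{T-3}\le e^{-(1-3/T)(3/2-1/T)}\le e^{-55/64}<0.43.
\]
Iterating from $t=3$ gives $E_T\le\lambda E_3+\beta D$ with the values below. The fourth column uses $E_3\le0.183125-\tau$, from Lemma~\ref{lem:start}.
\[
\begin{array}{c|cccc}
T&\lambda&\beta&\lambda E_3\text{ is at most}&(1-\tau)/12\text{ is at least}\\ \hline
3&1&0&0.0582&0.0729\\
4&31/48&0.875&0.0780&0.0781\\
5&0.5184&0.757&0.0788&0.0807\\
6&0.471&0.706&0.0789&0.0820\\
\ge7&0.43&0.760&0.0788&0.0826
\end{array}
\]
In each row $\beta<11/12$, so \eqref{eq:goal} holds.

\emph{Case 2: $B=2$, $T\ge4$.} With $K=2$, \eqref{eq:rec} reads $E_{t+1}\le(E_t+D)/2$. Hence $E_T\le E_2/4+3D/4$. Since $E_2/4\le(5/16-\tau)/4\le(1-\tau)/12$, we obtain \eqref{eq:goal}.

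\emph{Case 3: $B=2$, $T=3$.} The second greedy sample splits each half-plane into masses $(1\pm b)/4$. Then $V_2=(1+b^2)/4$, with $0\le b\le1/2$ by Lemma~\ref{lem:start}. No split is more even, so the central sector of mass $b/2$ in each half-plane is crossed by no sampling line.

Use the notation of Appendix~\ref{app:rec} with $t=2$. Put $x_1=q_1+q_2$, $x_2=q_3+q_4$ and $x_3=q_5+\dots+q_8$. The two central sectors show that $x_1\ge b$. There are four greedy cells, so $\sum h_i^2\le q_1^2+\dots+q_4^2$. By \eqref{eq:raw} with $K=2$,
\[
V_3-\tfrac{11}{12}V_3^{\opt}\le\tfrac12V_2-\tfrac5{12}\sum_{i\le4}q_i^2-\tfrac{11}{12}\sum_{i>4}q_i^2\le\tfrac{1+b^2}8-\tfrac5{24}(x_1^2+x_2^2)-\tfrac{11}{48}x_3^2.
\]
Since $x_1+x_2+x_3=1$,
\[
\tfrac5{24}(x_1^2+x_2^2)+\tfrac{11}{48}x_3^2=\tfrac{55}{768}+\tfrac5{24}\sum_{i=1}^2\big(x_i-\tfrac{11}{32}\big)^2+\tfrac{11}{48}\big(x_3-\tfrac5{16}\big)^2.
\]
Therefore
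\[
768\big(V_3-\tfrac{11}{12}V_3^{\opt}\big)\le41+96b^2-160\big(b-\tfrac{11}{32}\big)_+^2.
\]
The right side is below $63$ for $b\le15/32$, and at most $41+24-2.5$ for $15/32\le b\le1/2$. Both bounds are below $64=768/12$. \qed

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}
Let $C$ be a greedy cell at time $t<B$. Let $P$ be the orthogonal projection onto a $t$-dimensional subspace containing the sampled vectors. The event $Z\in C$ depends only on the direction of $PZ$. Conditionally on this event, $|PZ|^2$ therefore still has mean $t$, and $(I-P)Z$ is still standard Gaussian in its subspace and independent of $PZ$. By \eqref{eq:parseval},
\[
\sum_v\E[\langle u_v,PZ\rangle^2\mid C]=t,\qquad\sum_v|(I-P)u_v|^2=B-t.
\]
So for some vertex $v$ with $(I-P)u_v\ne0$, the variable $Y=\langle u_v,PZ\rangle/|(I-P)u_v|$ satisfies $\E[Y^2\mid C]\le x/(1-x)$, where $x=t/B$. As $\erf$ is increasing and concave on $[0,\infty)$,
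\[
b:=\big|\E[\sgn\langle u_v,Z\rangle\mid C]\big|=\big|\E[\erf(Y/\sqrt2)\mid C]\big|\le\erf\sqrt{\frac x{2(1-x)}}.
\]
P\'olya's inequality states that $\erf(y)^2\le1-e^{-4y^2/\pi}$. It holds because a centered square has smaller Gaussian measure than the centered disc of the same area. Together with $\pi>3$ and $1-e^{-y}\le2y/(2+y)$ for $y\ge0$, it gives $b^2\le2x/(3-2x)$.

Sampling $v$ multiplies the contribution of $C$ to $V_t$ by $(1+b^2)/2$, and the greedy sample does at least as well. Thus
\[
V_{t+1}\le r(t/B)V_t,\qquad r(x)=\min\Big\{1,\frac3{6-4x}\Big\}.
\]
Let $k=\min\{T,B\}$. Since $r$ is nondecreasing on $[0,1]$,
\[
V_T\le\prod_{t<k}r(t/k)\le\exp\Big(k\int_0^1\ln r(x)\,dx\Big)=(e/4)^{3k/4}\le(3/4)^k.
\]

For the second claim we use the following inequality \cite{ball}. If unit vectors $\theta_i$ and weights $\lambda_i>0$ satisfy $\sum\lambda_i\theta_i\theta_i^\top=I_B$, then
\[
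\int_{\R^B}\prod_if_i(\langle\theta_i,z\rangle)^{\lambda_i}dz\le\prod_i\Big(\int_\R f_i\Big)^{\lambda_i}
\]
for all integrable $f_i\ge0$. Fix a chamber. Take $\theta_v=u_v/|u_v|$ and $\lambda_v=|u_v|^2$, so that $\sum\lambda_v=B$. Let $f_v$ be the standard normal density restricted to the half-line given by the sign of $v$ on the chamber. On the chamber, the integrand equals the density of $Z$. The right side is $2^{-B}$. Every chamber thus has mass at most $2^{-B}$, and $V^{\full}\le2^{-B}$. \qed

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
Put $\alpha=2/(B+1)$. Consider a cell $C$ of mass $m$ whose largest minority mass is $\xi m$. Let $K=C\cap\mathcal B$, and let $K'\subset K$ be the union of the minority sides of all candidates. We claim that
\begin{equation}\label{eq:wet}
\Vol(K')\le8B\xi^\alpha\Vol(K).
\end{equation}
This is clear for $\xi=0$. Otherwise, rescale $K$ to the volume of $\mathcal B$ and define
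\[
M_K(z)=\frac{\Vol(K\cap(2z-K))}{\Vol(K)}=\frac{(1_K*1_K)(2z)}{\Vol(K)}.
\]
This function vanishes outside $K$ and has integral $2^{-B}\Vol(K)$. The set $K\cap(2z-K)$ is symmetric about $z$, so any half-space containing $z$ contains at least half of it. Hence $M_K\le2\xi$ on $K'$. With $\lambda=4\xi$, we obtain
\begin{equation}\label{eq:conv}
\tfrac12\Vol(K')\le\int_K(1-M_K/\lambda)_+=\Vol(K)-\frac1\lambda\int M_K+\frac1\lambda\int(M_K-\lambda)_+.
\end{equation}
The last integral equals $\sup_A(\int_AM_K-\lambda\Vol(A))$. By the Riesz rearrangement inequality \cite[Theorem 3.7]{lieb}, $\int_{2A}1_K*1_K$ does not decrease when $A$ and $K$ are replaced by centered balls of the same volumes. The right side of \eqref{eq:conv} is thus at most its value for $\mathcal B$, and
\[
\Vol(K')\le2\Vol\{z\in\mathcal B:M_{\mathcal B}(z)<4\xi\}.
\]
Write $w=1-|z|^2$. The set $\mathcal B\cap(2z-\mathcal B)$ consists of the points $z+y$ with $|y|^2+2|\langle y,z\rangle|\le w$. It contains an ellipsoid with semi-axis $w/4$ along $z$ and all other semi-axes $\sqrt{w/2}$. Hence $M_{\mathcal B}(z)\ge\frac12(w/2)^{1/\alpha}$, and $M_{\mathcal B}(z)<4\xi$ implies $w<2(8\xi)^\alpha\le8\xi^\alpha$. The part of $\mathcal B$ where $w<w_0$ has relative volume at most $Bw_0/2$. This proves \eqref{eq:wet}.

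The set $K\setminus K'$ lies in one chamber. By \eqref{eq:wet}, $m^2$ exceeds the sum of the squared chamber masses in $C$ by at most $16Bm^2\xi^\alpha$. A greedy step reduces $m^2$ by $2\xi(1-\xi)m^2\ge\xi m^2$. Summing over the cells at time $t$ and applying H\"older's inequality,
\[
W_t-W^{\full}\le16B\sum m^2\xi^\alpha\le16B\,W_t^{1-\alpha}(W_t-W_{t+1})^\alpha.
\]
For some $t<L$ we have $W_t-W_{t+1}\le W_0/L$. The lemma follows from $W_L\le W_t\le W_0$. \qed

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}
The first inequality holds because $\Phi_T^{\opt}\le\Phi^{\full}$. Let $G_t=V_t-V^{\full}$ and $\ell=\log T$. Since $V^{\full}\le1/2$, we have $1-\Phi_T^*/\Phi^{\full}\le2G_T$. By enlarging $c_1$, we may assume that $T$ exceeds an absolute constant. If $B=1$, then $G_T=0$.

If $B\ge7\sqrt\ell$, Lemma~\ref{lem:frame} gives $G_T\le(3/4)^{7\sqrt\ell}\le2^{-\sqrt{8\ell}}$.

Suppose that $2\le B<7\sqrt\ell$. Put $L=\lfloor T/(B+1)\rfloor$ and $\theta=64B\,T^{-2/(B+1)}$. For large $T$, uniformly in this range of $B$, we have $\theta\le1/2$ and $L\ge T/(2B+2)$. Since $(2B+2)^{2/(B+1)}\le4$, Lemmas~\ref{lem:convex} and~\ref{lem:frame} give
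\[
G_{(j+1)L}\le\theta V_{jL}\le\theta(G_{jL}+2^{-B}).
\]
Iterating $B+1$ times,
\[
G_T\le\theta^{B+1}+2\theta2^{-B}\le3\theta2^{-B}=384B\,2^{-(B+1)-2\ell/(B+1)}\le384B\,2^{-\sqrt{8\ell}}.
\]
The last step is the arithmetic--geometric mean inequality. As $B<7\sqrt\ell$, the proof is complete. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We construct large chambers whose boundaries each contain $n$ groups of three hyperplanes. In each group, the best single hyperplane is not part of the best pair. A policy then cannot be nearly optimal both after about $n$ samples and after about $2n$ samples. We first work with an abstract list of measurement vectors and realize it on a graph in the last step. Lemma~\ref{lem:convex} applies to such a list, since its proof does not use \eqref{eq:parseval}.

Set
\[
d=\lceil\sqrt{2\log T}\rceil,\quad B=d+2,\quad\delta=2^{-d/2},\quad\sigma=d^{-3},\quad\eta=d^{-10}.
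\]
Asymptotic notation refers to $d\to\infty$ and is uniform over policies.

\subsection{The Measurements}
Write $Z=(Z_0,\dots,Z_{d+1})$, $y=(Z_1,\dots,Z_d)/Z_0$ and $s=Z_{d+1}/Z_0$. The signs of $Z_0,\dots,Z_d$ divide $\R^B$ into $2^{d+1}$ \emph{blocks}. In each block, $y$ ranges over an orthant of $\R^d$, $s$ ranges over $\R$, and mass has the density
\[
\rho(y,s)=\tfrac12\Gamma(B/2)\pi^{-B/2}(1+|y|^2+s^2)^{-B/2}.
\]
We have $|\nabla\ln\rho|\le B/2$. The integral of $\rho(y,0)$ over an orthant is $2^{-d}/(2\pi)$. Let $\rho_*$ be the value of $\rho(y,0)$ at $|y|=\sqrt d$.

A \emph{site} is a point $p\in\delta(\mathbb Z+\frac12)^d$ with $|p|\le\sqrt d$. A site is \emph{active} if its $2d$ grid neighbors are sites in the same orthant and $|p_1|/\delta-\frac12$ is not a multiple of $d$. Otherwise it is \emph{passive}. Let $n$ be the number of active sites in one orthant.

Compare the grid cubes with the ball of radius $\sqrt d$, whose volume we denote by $\Omega$. An orthant contains $(1+o(1))2^{-d}\Omega\delta^{-d}$ sites. The fraction next to the sphere or to a coordinate hyperplane is $O(d\delta)$, and the divisibility condition removes at most a further fraction $1/d$. So an orthant contains $o(n)$ passive sites. Since $2^{-d}\Omega\to\infty$ and $\Omega\rho_*=d^{d/2}(1+d)^{-d/2-1}/(2\pi)$,
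\begin{equation}\label{eq:count}
n\ge2^{d^2/2}\ge T,\qquad n\delta^d\rho_*=\Theta(2^{-d}/d).
\end{equation}

For each site $p$, define the affine function $\ell_p(y)=|y|^2-|y-p|^2$. For active $p$, also define
\[
b_p=\frac{\sigma\delta^2\rho_*}{\rho(p,0)}\le\sigma\delta^2,\qquad g_p^0=\frac{b_p}4,\qquad g_p^\pm(y)=\pm\frac{4b_p}\delta(y_1-p_1).
\]
Let $\mathcal L$ consist of the following affine functions:
\begin{itemize}
\item $\ell_p$ for each passive site $p$;
\item the group $\ell_p+g_p^0$, $\ell_p+g_p^+$, $\ell_p+g_p^-$ for each active site $p$;
\item the zero function, and $\phi_\epsilon(y)=-3\sqrt d\,\langle\epsilon,y\rangle-d^2$ for each $\epsilon\in\{\pm1\}^d$.
\end{itemize}
The measurements are the linear forms $Z_0,\dots,Z_d$ and $Z_{d+1}-\eta Z_0\ell(y)$ for $\ell\in\mathcal L$. Within a block, sampling $\ell$ reveals whether $s>\eta\ell(y)$. The construction is invariant under sign changes of the $y_i$ and under $Z\mapsto-Z$, so all blocks are equivalent.

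Fix a block, and let $\epsilon$ be the sign vector of its orthant. There, $|\ell|\le-\phi_\epsilon$ for every $\ell\in\mathcal L$. Hence $\{s<\eta\phi_\epsilon\}$ is one chamber. Since the density of $Z_{d+1}$ is bounded, within the block we also have
\begin{equation}\label{eq:slab}
\mu\{|s|\le\eta|\phi_\epsilon|\}=2^{-d-1}\,\mathbb P\Big(|Z_{d+1}|\le3\eta\sqrt d\sum_{i=1}^d|Z_i|+\eta d^2|Z_0|\Big)=O(\eta d^22^{-d}).
\end{equation}
Let $\mathcal F\subset\mathcal L$ consist of the zero function, all the functions $\phi_{\epsilon'}$, and the $\ell_p$ of the passive sites in this orthant. It has $o(n)$ members.

\subsection{The Mass of the Top Cell}
For $\mathcal F\subset S\subset\mathcal L$, put $F_S=\max_{\ell\in S}\ell$, and let $U(S)$ be the cell $\{s>\eta F_S(y)\}$ of the block. Let $S_p\subset\{0,+,-\}$ index the members of the group of $p$ that lie in $S$. From now on, $p$ ranges over the $n$ active sites of this orthant.

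For nonempty $I\subset\{0,+,-\}$, let $\nu(I)$ be the average of $\max_{i\in I}g_p^i/b_p$ over the grid cube centered at $p$. Set $\nu(\emptyset)=-1$. Direct integration, together with $\max\{g,g_p^0\}\le g_++g_p^0$, gives
\begin{equation}\label{eq:nu}
\nu(\{0\})=\tfrac14,\quad\nu(\{\pm\})=0,\quad\nu(\{+,-\})=1,\quad\nu(\{0,\pm\})\le\tfrac34,\quad\nu(\{0,+,-\})\le\tfrac54,
\end{equation}
where $\pm$ stands for either single sign. Put $\omega=\eta\sigma\delta^{d+2}\rho_*$. By \eqref{eq:count},
\begin{equation}\label{eq:scale}
n\omega=\Theta(d^{-14}4^{-d}).
\end{equation}
Let $F$ be the maximum of $0$, all the $\phi_{\epsilon'}$, and the $\ell_q$ of all sites $q$. Let $m_0$ be the mass of $\{s>\eta F\}$ in the block. We claim that
\begin{equation}\label{eq:mass}
\mu(U(S))\ge m_0-\omega\sum_p\nu(S_p)-o(n\omega),
\end{equation}
with equality up to $o(n\omega)$ if no $S_p$ is empty.

Let $q$ be an active site in any orthant. Comparing $q$ with its grid neighbors gives
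\[
F(y)-\ell_q(y)\ge(2\delta\|y-q\|_\infty-\delta^2)_+,\qquad\text{and hence}\qquad|g_q^i|\le2\sigma(\delta^2+F-\ell_q).
\]
Consequently,
\begin{itemize}
\item[(a)] $\ell_q+g_q^i\le F+2\sigma\delta^2$ everywhere;
\item[(b)] $\ell_q+g_q^i\ge F-2\sigma\delta^2$ wherever $F=\ell_q$;
\item[(c)] $\ell_q+g_q^i\le F-2\sigma\delta^2$ wherever $F-\ell_q\ge6\sigma\delta^2$.
\end{itemize}
Let $Q_q^\pm$ be the cube with center $q$ and side $(1\pm6\sigma)\delta$. The condition in (c) holds outside $Q_q^+$, and $Q_q^+$ lies in the orthant of $q$. On $Q_p^+$ the $\phi_{\epsilon'}$ are negative, $0\le F\le|y|^2$, and $\rho(y,s)=(1+o(1))\rho(p,0)$ for $|s|\le2\eta d$. We split our orthant into three parts.

\emph{Outside all the $Q_p^+$}, no active site attains $F$. By reflection, the maximum over sites is attained at a site of this orthant. So $F$ is attained in $\mathcal F$, and (c) gives $F_S=F_{\mathcal F}=F$.

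\emph{On $Q_p^-$}, we have $\ell_p\ge3d\delta^2/4$, and $\ell_p-\ell_q\ge6\sigma\delta^2$ for every other site $q$. Thus $F=\ell_p$, and every member of $\mathcal L$ outside the group of $p$ is at most $F-2\sigma\delta^2$. If $S_p\ne\emptyset$, then (b) gives $F_S-F=\max_{i\in S_p}g_p^i$. We have $|g_p^i|\le2b_p$ here, $\Vol(Q_p^-)=(1-o(1))\delta^d$, and $\eta b_p\rho(p,0)\delta^d=\omega$. So this cube contributes $-\omega(\nu(S_p)+o(1))$ to $\mu(U(S))-m_0$. If $S_p=\emptyset$, then $F_S\le F-b_p$, and the contribution is at least $(1-o(1))\omega$.

\emph{On the sets $Q_p^+\setminus Q_p^-$}, (a) gives $F_S\le F+2\sigma\delta^2$. If no $S_p$ is empty, (b) also gives $F_S\ge F-2\sigma\delta^2$. Each of these sets has volume $O(d\sigma)\delta^d$. The layer $|s-\eta F|\le2\eta\sigma\delta^2$ over all of them has mass at most
\[
O(\eta\sigma\delta^2\cdot d\sigma)\sum_p\rho(p,0)\delta^d=O(d^{-15}4^{-d})=o(n\omega).
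\]
Adding the three parts proves the claim.

\subsection{Two Reference Policies}
Let $r=d+1+\#\mathcal F=o(n)$ and $T_j=jn+r$ for $j=1,2$. The policy $\pi_j$ first finds the block and samples all of $\mathcal F$. If the signal is outside $U(\mathcal F)$, it then takes $n$ greedy steps. Otherwise, $\pi_1$ samples every $\ell_p+g_p^0$, and $\pi_2$ samples every $\ell_p+g_p^+$ and $\ell_p+g_p^-$. Let $\bar S^j$ be the resulting subset of $\mathcal L$, and let $m_j=\mu(U(\bar S^j))$. This mass is the same in every block, and $m_j=(1-o(1))2^{-d-2}$ by \eqref{eq:slab}.

Let $H$ be the sum of the squared masses of all chambers, in all blocks, that lie outside the cells $U(\mathcal F)$. We claim that
\begin{equation}\label{eq:ref}
V_{T_j}(\pi_j)\le H+2^{d+1}m_j^2+o(n\omega).
\end{equation}
After $r$ samples, each cell outside $U(\mathcal F)$ is either the chamber $\{s<\eta\phi_\epsilon\}$ or a subset of the set in \eqref{eq:slab}. Apply Lemma~\ref{lem:convex} to the cells of the second kind in all blocks. Here $W_0=O(\eta^2d^42^{-d})$, and $n^{-2/(d+3)}\le2^{3-d}$ by \eqref{eq:count}. So the cells outside $U(\mathcal F)$ contribute at most $H+O(\eta^2d^54^{-d})=H+o(n\omega)$.

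It remains to bound the cells in $U(\mathcal F)\setminus U(\bar S^j)$. Every active site is within distance $d\delta$ of a passive site of the same orthant, along the first coordinate. Hence $F_{\mathcal F}\ge|y|^2-4d^2\delta^2$ on each $Q_p^+$. Therefore $F_{\bar S^j}-F_{\mathcal F}=O(d^2\delta^2)$ throughout the orthant, and $U(\mathcal F)\setminus U(\bar S^j)$ has mass $O(\eta d^2\delta^22^{-d})$. Squaring and summing over the blocks gives $O(8^{-d})=o(n\omega)$. This proves \eqref{eq:ref}.

\subsection{An Arbitrary Policy}
Fix a policy $\pi$. In each block, let $S^j$ consist of $\mathcal F$ and the members of $\mathcal L$ that $\pi$ samples in its first $T_j$ steps when the signal is in the chamber $U(\mathcal L)$. Then $S^1\subset S^2$. Refine the partition of $\pi$ at time $T_j$ by revealing the block and the signs of $\mathcal F$. The sets $U(S^j)$ are cells of the refined partition, so
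\begin{equation}\label{eq:any}
V_{T_j}(\pi)\ge H+\sum_{\text{blocks}}\mu(U(S^j))^2.
\end{equation}
For $I\subset\{0,+,-\}$, define
\[
e_1(I)=\tfrac14-\nu(I)+(\#I-1),\qquad e_2(I)=1-\nu(I)+\tfrac12(\#I-2).
\]
By \eqref{eq:nu}, $e_1$ vanishes at $\{0\}$ and is at least $1/4$ elsewhere. Likewise, $e_2$ vanishes at $\{+,-\}$ and is at least $1/4$ elsewhere. Since $S_p^1\subset S_p^2$, we have $e_1(S_p^1)+e_2(S_p^2)\ge1/4$ for every $p$. The budgets give $\sum_p(\#S_p^j-j)\le r$. Therefore
\[
\sum_p\big(\tfrac14-\nu(S_p^1)\big)+\sum_p\big(1-\nu(S_p^2)\big)\ge\frac n4-\frac{3r}2.
\]
Put $\Delta_j=\mu(U(S^j))-m_j$. By \eqref{eq:mass} and its equality case, $\Delta_1+\Delta_2\ge(\frac14-o(1))n\omega$ in every block. So for some $j$, the average of $\Delta_j$ over the blocks is at least $(\frac18-o(1))n\omega$. For this $j$, \eqref{eq:ref} and \eqref{eq:any} give
\begin{equation}\label{eq:gap}
V_{T_j}(\pi)-V_{T_j}^{\opt}\ge2m_j\sum_{\text{blocks}}\Delta_j-o(n\omega)\ge\big(\tfrac18-o(1)\big)n\omega.
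\end{equation}
The relative loss in reward is at least this difference. By \eqref{eq:scale} and the choice of $d$, it is at least a constant times $(\log T)^{-7}2^{-\sqrt{8\log T}}$.

\subsection{Realization on a Graph}
The measurement vectors include all $B$ coordinate vectors. Multiply each of the others by $\kappa>0$, which changes no sign. Call the resulting list $w_1,\dots,w_k$, and put $G=\sum_iw_iw_i^\top$. For fixed $d$, we have $G\to I_B$ as $\kappa\to0$.

Take a star with $2k$ leaves. Give the center the zero row, and give the leaves the rows $\pm G^{-1/2}w_i/\sqrt2$. The resulting matrix $\boldsymbol U_B$ has orthonormal columns. Each column vanishes at the center and sums to zero, so it is a Laplacian eigenvector with eigenvalue $1$. Each edge repeats the measurement of its leaf, up to sign.

As $\kappa\to0$, the measurement hyperplanes converge to the original ones, and so does the probability of every sign pattern. There are finitely many policies of depth $T_2$. For sufficiently small $\kappa$, each of them therefore retains at least half of the gap in \eqref{eq:gap}. \qed

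\end{document}
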